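# Removing Instantaneous Dependence in Reinforcement Learning by a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Environment models in Model-Based Reinforcement Learning (MBRL) often sample the coordinates of the next state independently. Such "lagged" models are known to yield suboptimal policies when the true noise is dependent across coordinates. However, the coordinates can be chosen, and it is unclear whether the dependence belongs to the environment or to its description. We study this question for controlled diffusions. When actions change the size of the noise but not its shape, we prove that (1) in every dimension, a $C^{1,\alpha}$ change of coordinates, for any $\alpha<1/7$, makes the noise covariance exactly diagonal at all states, although curvature can forbid a smooth one; (2) in suitable smooth coordinates, the lagged model is nearly optimal for all bounded rewards at once; (3) in other coordinates, with equally small correlations, the lagged model acquires any prescribed false drift. When actions also change the shape of the noise, we give a necessary and sufficient local condition for removing the dependence, under a constant-multiplicity assumption.

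## 1 Introduction

MBRL learns a model of the environment and optimizes a policy inside it. A common design predicts a mean and a variance for each state variable and samples the variables independently, either in the observed coordinates (Janner et al., 2019) or in learned ones (Hafner et al., 2019).

Zhu et al. (2023) call such a model *lagged*. They show that instantaneous dependence between the variables can make its optimal policy wrong, and they repair it with a non-diagonal covariance matrix.

However, their analysis fixes the coordinates. Consider their 1-D Driving example, in which the position obeys $p_t=p_{t-1}+v_t\Delta t+\epsilon_p$ and so inherits the noise of the velocity $v_t$. In the coordinates $(v,\ p-v\Delta t)$, the two noise sources separate and the lagged model is exact.

In this paper, we ask whether such coordinates always exist. The difficulty is that the covariance varies with the state. The $n$ new coordinates must then satisfy $\binom n2$ differential equations, and for $n\ge4$ there is a classical curvature obstruction. We show that this obstruction concerns only the smoothness of the coordinates.

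Our contributions are the following.

- We diagonalize any smooth positive definite covariance field by a $C^{1,\alpha}$ diffeomorphism, with an exponent independent of the dimension. Equivalently, every smooth Riemannian metric has local $C^{1,\alpha}$ orthogonal coordinates. To our knowledge, even $C^1$ existence was unknown for $n\ge4$.
- We show that a change of coordinates alone can make a lagged model nearly optimal for every reward, and that small correlations do not certify this.
- We identify what survives a change of coordinates when actions reshape the noise: failure of commutation, and failure of integrability.

## 2 Related Work

### 2.1 Instantaneous Dependence and Learned Representations

Instantaneous dependence can result from subsampling (Gong et al., 2015), and Zhu et al. (2023) study its effect on policies. Lippe et al. (2023) observe that a representation can absorb an instantaneous effect, which obstructs causal identification. A single distribution with a positive density can always be transformed into independent components (Hyvärinen and Pajunen, 1999). Transforming a diffusion to unit covariance requires restrictive conditions (Aït-Sahalia, 2008). Buchholz et al. (2022) prove rigidity results for orthogonal coordinate maps in nonlinear independent component analysis.

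Our problem differs in that one map must decorrelate the transitions from all states, while the variances remain free.

### 2.2 Orthogonal Coordinates and Convex Integration

Smooth orthogonal coordinates exist locally on surfaces and on three-manifolds (DeTurck and Yang, 1984). DeTurck and Yang also found the curvature obstruction in higher dimensions, and Gauduchon and Moroianu (2020) proved non-existence on $\mathbb{CP}^m$ and $\mathbb{HP}^m$ for $m\ge2$. The equidimensional isometric maps of Gromov (1986) evade curvature by folding, so they are not coordinates.

We use the method of Nash (1954) and Kuiper (1955), which removes an error by adding fast oscillations. Our smoothing step follows Conti et al. (2012), who build on Constantin et al. (1994). The labeling of waves by parity classes follows De Lellis and Székelyhidi (2013). The false drift is an area effect of the kind described by Sussmann (1991), and we compute it with homogenization correctors (Bensoussan et al., 1978).

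The main new ingredient is a correction that treats all coordinate pairs at one frequency scale, with constants independent of the variances.

## 3 Preliminaries

### 3.1 Controlled Diffusions

The state space is $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$ with $n\ge2$, and the action set is finite. The environment and its generator are

$$ds=b(s,a)\,dt+\Sigma_a(s)^{1/2}dw,\qquad L^a=b\cdot\nabla+\tfrac12\Sigma_a:D^2,$$

where $w$ is a Brownian motion, $b$ is smooth, and $\Sigma_a$ is smooth and positive definite. The noise has **fixed shape** if $\Sigma_a(s)=c(s,a)\Sigma(s)$ for a smooth scalar $c>0$. We assume this except in Sections 4.4 and 6.2.

Policies are measurable maps from states to actions. Given a bounded measurable reward $R$ and a discount rate $\gamma>0$, the value $V^\pi$ is the expected discounted reward. It is the unique solution in $W^{2,p}$, $p>n$, of $\gamma V-L^\pi V=R^\pi$ (Krylov, 1980; Gilbarg and Trudinger, 2001, Chapter 9).

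### 3.2 Instantaneous Dependence

A **representation** is a map $\phi(s)=s+u(s)$, where $u$ is periodic and $C^1$, and $D\phi$ is everywhere invertible. Such a map is a diffeomorphism of $\mathbb T^n$. We write $\phi\in\mathcal R_B$ if $D\phi$ and its inverse have operator norm at most $B$. Define

$$C=D\phi\,\Sigma\,D\phi^\top,\qquad h_i=\sqrt{C_{ii}},\qquad H=\operatorname{diag}(h_i),\qquad \Gamma=H^{-1}CH^{-1}.$$

The matrix $\Gamma$ is the correlation matrix of the noise in the coordinates $\phi$. We measure instantaneous dependence by

$$\rho(\phi)=\max_s\max_{i\ne j}|\Gamma_{ij}(s)|.$$

## 4 Theory

We first define the lagged model of a representation. We then construct representations without dependence, study the policies they produce, and finally let actions reshape the noise. Full proofs are in Appendix A.

### 4.1 Problem Formulation

Over a short time step, a lagged model draws each coordinate $\phi_i$ independently from its true marginal. For smooth $\phi$, Taylor expansion gives its generator as the step tends to zero:

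$$\hat L^a_\phi(F\circ\phi)=\sum_i(L^a\phi_i)\,\partial_iF(\phi)+\frac c2\sum_iC_{ii}\,\partial_i^2F(\phi).\tag{1}$$

We take (1) as the definition of the lagged model and denote its values by $\hat V^\pi_\phi$. Adapting the terminology of Zhu et al., we call it **$\epsilon$-optimality-consistent** if, for every reward with $|R|\le1$, each of its optimal policies is $\epsilon$-optimal in the true environment at every state.

### 4.2 The removal of instantaneous dependence

Let $\mathcal E$ be the set of symmetric matrices with zero diagonal and entries in $[-1,1]$. The construction rests on an algebraic lemma.

**Lemma 4.1.** *For each $B>1$ there are smooth maps $W_1,W_2$ of $(h,E,\theta)\in[1/B,B]^n\times\mathcal E\times\mathbb T^n$ into $\mathbb R^n$ with the following properties. The matrices $N_r=H^{-1}(D_\theta W_r)H$ are bounded by a constant depending only on $n$, and both*

$$N_1+N_1^\top\qquad\text{and}\qquad E+N_1N_1^\top+N_2+N_2^\top$$

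*are diagonal.*

**Proof sketch.** Waves in a coordinate plane can shift the correlation of that pair at second order without affecting any correlation at first order. Two waves interact only if their planes share an axis, so an interaction involves at most three coordinates. Three coordinates give three equations in three unknowns, and $W_2$ solves them.

Given a smooth $\phi$ with $\rho(\phi)\le\delta$ and a positive integer $\lambda$, put

$$W(s,\theta)=(\sqrt\delta\,W_1+\delta W_2)\Big(h(s),\frac{\Gamma(s)-I}{\delta},\theta\Big),\qquad \phi^\lambda(s)=\phi(s)+\frac1\lambda W(s,\lambda\phi(s)).\tag{2}$$

**Lemma 4.2.** *There are $K_0$ and $\delta_0\in(0,1/(2n)]$, depending only on $n$ and satisfying $K_0\sqrt{\delta_0}\le1/2$, such that the following holds. If $\delta\le\delta_0$ and $\lambda\ge\delta^{-3/2}\sup|H^{-1}(D_sW)\Sigma^{1/2}|$, then $\phi^\lambda$ is a representation with $\rho(\phi^\lambda)\le K_0\delta^{3/2}$. Each $h_i$ changes by a factor within $K_0\sqrt\delta$ of $1$.*

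Iterating the correction gives our first main result.

**Theorem 4.3.** *There is $B$, depending only on $\Sigma$, such that for every $\eta>0$:*

1. *For every $\alpha\in(0,1/7)$, some $\phi\in\mathcal R_{2B}$ of class $C^{1,\alpha}$ satisfies $\|\phi-\mathrm{id}\|_\infty\le\eta$ and $\rho(\phi)=0$.*
2. *For every $p>2$ there is $M$ such that, for each $\epsilon\in(0,1)$, some smooth $\phi\in\mathcal R_{2B}$ satisfies*
$$\|\phi-\mathrm{id}\|_\infty\le\eta,\qquad\rho(\phi)\le\epsilon,\qquad\|D^2\phi\|_\infty\le M\epsilon^{-p}.$$

A metric on a small ball extends to the torus. Taking $\Sigma$ to be its inverse gives the geometric statement in the introduction.

In general, polynomial growth of the second derivatives cannot be avoided.

**Theorem 4.4.** *Let $n\ge6$. For every $\Sigma$ in a $C^2$-open dense set and every $B$, there is $c_0>0$ such that all $C^2$ representations in $\mathcal R_B$ satisfy $\rho(\phi)\ge c_0(1+\|D^2\phi\|_\infty)^{-4}$.*

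### 4.3 The recovery of optimality-consistency

Theorem 4.3 does not yet control values. When (1) is written in the original coordinates, the small discarded covariances multiply the large second derivatives of $\phi^{-1}$, which produces a drift. The next lemma lets us prescribe this drift. Write $\hat L^a_\phi=b\cdot\nabla+c\,\hat{\mathcal L}_\phi$, where $\hat{\mathcal L}_\phi$ is the lagged version of $\mathcal L=\frac12\Sigma:D^2$.

**Lemma 4.5.** *For every smooth representation $\phi$ and smooth vector field $\beta$, there are smooth representations $\phi_\lambda\to\phi$ and $y_\lambda\to\mathrm{id}$ in $C^1$ such that $\hat{\mathcal L}_{\phi_\lambda}y_\lambda\to\beta$ uniformly.*

Let $V^\pi_\beta$ be the value in the environment whose drift is $b+c\beta$.

**Theorem 4.6.** *For every smooth $\beta$ there are smooth $\phi_k\in\mathcal R_{2B}$, depending only on $\Sigma$ and $\beta$, such that $\phi_k\to\mathrm{id}$ uniformly, $\rho(\phi_k)\to0$, and*

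$$\sup_\pi\ \sup_{|R|\le1}\ \big\|\hat V^\pi_{\phi_k}-V^\pi_\beta\big\|_\infty\to0.$$

A uniform value error of $\epsilon/2$ costs at most $\epsilon$ in planning, so the choice $\beta=0$ gives the following.

**Corollary 4.7.** *For every environment with noise of fixed shape and every $\epsilon>0$, some smooth representation has an $\epsilon$-optimality-consistent lagged model.*

For a Gaussian transition, dropping the correlations raises the expected likelihood loss of Zhu et al. by $-\log\det\Gamma$. This tends to zero along the sequence of Theorem 4.6 for every $\beta$. A small likelihood gap therefore cannot certify a representation.

### 4.4 The conditions for removability under general noise

Now let the $\Sigma_a$ be arbitrary. We call the dependence **removable near $s_0$** if one neighborhood of $s_0$ admits, for every $\epsilon>0$, smooth coordinates in which all noise correlations are at most $\epsilon$ in absolute value under all actions.

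Fix an action $a_0$, and let $T_a=\Sigma_{a_0}^{-1}\Sigma_a$ act on covectors. A field of $d$-dimensional spaces of covectors is *integrable* if it is locally spanned by the gradients of $d$ functions.

**Theorem 4.8.** *If the dependence is removable near $s_0$, then the matrices $T_a(s)$ commute near $s_0$. Suppose they commute and have a constant number of joint eigenspaces near $s_0$. Then the dependence is removable near $s_0$ if and only if each field of joint eigenspaces is integrable near $s_0$.*

On a region where the matrices commute, the number of joint eigenspaces is lower semicontinuous. It is therefore locally constant on an open dense subset.

## 5 Algorithm

Lemma 4.2 handles only small correlations. Because its threshold does not depend on the variances, we can reach any $\Sigma$ by deforming the identity matrix in finitely many steps.

**Algorithm 1: Decorrelating a covariance field**

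**Input:** the field $\Sigma$ and a tolerance $\epsilon$.

1. Choose $0=t_0<\dots<t_T=1$ so that the fields $\Sigma^j=(1-t_j)I+t_j\Sigma$ satisfy $(1-\delta_0/4)\Sigma^{j-1}\preceq\Sigma^j\preceq(1+\delta_0/4)\Sigma^{j-1}$. Set $\phi=\mathrm{id}$.
2. For $j=1,\dots,T$, apply (2) with the field $\Sigma^j$ and $\delta=\delta_0$.
3. For $q=1,2,\dots$, while $2^{-q}\delta_0>\epsilon$, apply (2) with the field $\Sigma$ and $\delta=2^{-q}\delta_0$.
4. Return $\phi$.

Each correction may use any $\lambda$ allowed by Lemma 4.2.

## 6 Examples

### 6.1 Vanishing dependence with a persistent loss

Let $n=2$, $\Sigma_a=I$, $\gamma=1/2$, and $a\in\{0,1\}$, with

$$b(s,a)=(a,0),\qquad R(s,a)=\sin s_1-a(\cos s_1+\tfrac12).$$

The lagged model is exact in these coordinates. Now use

$$\phi_\lambda(s)=s+\lambda^{-3/2}(2\cos t+\sin t,\ -\sin t),\qquad t=\lambda(s_1+s_2).$$

These maps tend to the identity in $C^1$, and $\rho(\phi_\lambda)=O(\lambda^{-1/2})$. Yet their lagged models acquire the false drift $(1,-1)$, and their optimal policies $\pi_\lambda$ satisfy $\liminf\|V^*-V^{\pi_\lambda}\|_\infty>0$ (Appendix B).

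### 6.2 Dependence that no coordinates remove

Let $n=3$, $\Sigma_0=I$, and $\Sigma_1=I+\omega\omega^\top$ with $\omega=(\cos s_3,\sin s_3,0)$. At each single state, a rotation diagonalizes both matrices. However, $\omega$ spans a joint eigenspace and $\omega\cdot\operatorname{curl}\omega=-1$, so this eigenspace is not integrable. By Theorem 4.8, the dependence is not removable near any state.

## 7 Conclusion

For noise of fixed shape, both instantaneous dependence and the loss from ignoring it can be made arbitrarily small by a change of coordinates. Dependence that persists in all coordinates comes from the way different actions reshape the noise.

Our results concern the continuous-time limit. The representations oscillate on small scales, and we make no claim about a fixed time step or about whether training finds them. The best Hölder exponent remains open, as does the gap between the costs $\epsilon^{-1/4}$ and $\epsilon^{-2-o(1)}$ in Theorems 4.4 and 4.3.

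## Appendix A: Theory

### A.1 Proof of Lemma 4.1

Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(t-l)^2=1$, and let $J=\lceil\log_2B\rceil$. A *wave* is a tuple $k=(i,j,\sigma,l)$ with $i<j$, $\sigma=\pm1$, and $l\in\{-J,\dots,J\}^n$. Put $S_k=\{i,j\}$ and $\chi_k(h)=\prod_r\chi(\log_2h_r-l_r)$. The wave is *active* at $h$ if $\chi_k(h)\ne0$.

Assign distinct numbers from $\{4,4^2,\dots\}$ to the classes $(i,j,\sigma,l\bmod2)$, in a way that depends only on $n$. Let $\mu_k$ be the number assigned to the class of $k$, and define

$$m_k=\mu_k(2^{J-l_i}e_i+\sigma2^{J-l_j}e_j)\in\mathbb Z^n,\qquad \xi_k=2^{-J}Hm_k,\qquad\zeta_k=\xi_{k,i}e_i-\xi_{k,j}e_j.$$

Two waves active at the same $h$ have $|l-l'|_\infty\le1$, so distinct active waves lie in distinct classes. This has three consequences.

- At most $2^nn(n-1)$ waves are active.
- The nonzero entries of an active $\xi_k$ have magnitude in $[\mu_k/2,2\mu_k]$.
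- If distinct active waves share an index, their entries at that index differ in magnitude by a factor of at least $2$.

For $v\in\mathbb R^n$ and $m\in\mathbb Z^n$, the map $W=2^{-J}Hv\sin(m\cdot\theta)$ satisfies

$$H^{-1}(D_\theta W)H=v(2^{-J}Hm)^\top\cos(m\cdot\theta).$$

It therefore suffices to construct $N_1$ and $N_2$ as sums of such terms. Take

$$N_1=\sum_kA_k\zeta_k\xi_k^\top\cos(m_k\cdot\theta),\qquad A_k=\chi_k(h)\sqrt{\frac{2+\sigma E_{ij}}{|\xi_k|^2\,|\xi_{k,i}\xi_{k,j}|}}.$$

Each $\zeta_k\xi_k^\top+\xi_k\zeta_k^\top$ is diagonal, so $N_1+N_1^\top$ is diagonal. Moreover,

$$N_1N_1^\top=\sum_{k,k'}\sum_\pm Q^{kk'}\cos((m_k\pm m_{k'})\cdot\theta),\qquad Q^{kk'}=\tfrac14A_kA_{k'}(\xi_k\cdot\xi_{k'})(\zeta_k\zeta_{k'}^\top+\zeta_{k'}\zeta_k^\top).$$

The terms with $k=k'$ and the minus sign contribute $-\frac12\sum_\sigma\sigma(2+\sigma E_{ij})=-E_{ij}$ to entry $(i,j)$. They cancel $E$.

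Consider any other term with $Q=Q^{kk'}\ne0$. Then $S_k$ meets $S_{k'}$, so $S=S_k\cup S_{k'}$ has two or three elements. The matrix $Q$ is supported on $S\times S$. By the facts above, $\xi=\xi_k\pm\xi_{k'}$ is supported on $S$, where its entries are bounded away from zero and infinity in terms of $n$. Solve

$$x_p+x_q=-\frac{Q_{pq}}{\xi_p\xi_q}\qquad(p,q\in S,\ p\ne q).$$

For $|S|=2$, take $x_p=x_q$. For $|S|=3$, the system has determinant $\pm2$. Set $v_p=x_p\xi_p$ on $S$ and $v_p=0$ elsewhere. Then $Q+v\xi^\top+\xi v^\top$ is diagonal.

Let $N_2$ be the sum of the resulting terms $v\xi^\top\cos((m_k\pm m_{k'})\cdot\theta)$. The support of $\xi$ does not depend on $h$, so all coefficients are smooth. All bounds on $N_1$ and $N_2$ depend only on $n$. ∎

### A.2 Proof of Lemma 4.2

With $N=\sqrt\delta N_1+\delta N_2$, differentiating (2) gives

$$D\phi^\lambda=H(I+N)H^{-1}D\phi+\lambda^{-1}D_sW.\tag{3}$$

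The rows of $H^{-1}D\phi\,\Sigma^{1/2}$ are unit vectors with Gram matrix $\Gamma=I+\delta E$. By the condition on $\lambda$, the new covariance $C^\lambda$ satisfies

$$H^{-1}C^\lambda H^{-1}=I+\sqrt\delta(N_1+N_1^\top)+\delta(E+N_1N_1^\top+N_2+N_2^\top)+O_n(\delta^{3/2}).\tag{4}$$

By Lemma 4.1, its diagonal entries are $1+O_n(\sqrt\delta)$ and its other entries are $O_n(\delta^{3/2})$. For small $\delta_0$ it is positive definite, so $D\phi^\lambda$ is invertible and the claims follow. ∎

### A.3 Proof of Theorem 4.3

**Step 1: Algorithm 1 is correct.** Suppose $(1-\tau)\Sigma'\preceq\Sigma''\preceq(1+\tau)\Sigma'$. Then a correlation bound $\rho$ for $\Sigma'$ gives the bound $(\rho+\tau)/(1-\tau)$ for $\Sigma''$, in any representation. Passing from $\Sigma^{j-1}$ to $\Sigma^j$ thus raises the bound $\delta_0/2$ to at most $\delta_0$, and Lemma 4.2 restores it to $\delta_0/2$. Each correction in the second loop halves the bound.

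The first loop changes each $h_i$ by a factor controlled by $T$. The second changes it by a factor between the convergent products $\prod_q(1\pm2^{-q/2}/2)$. The eigenvalues of $\Gamma$ stay in $[1/2,3/2]$. Hence all iterates lie in $\mathcal R_B$ for some $B=B(\Sigma)$. Taking each $\lambda$ large makes the output as close to the identity in $C^0$ as we wish.

**Step 2: Smoothing.** In Steps 2 and 3, constants depend only on $\Sigma$ and $B$, and $\delta>0$ is small in terms of these. Let $\phi\in\mathcal R_{2B}$ be $C^2$, with $\rho(\phi)\le\delta$ and $\|D^2\phi\|_\infty\le\Lambda$, where $\Lambda\ge1$. A bar denotes convolution with a smooth symmetric probability kernel of radius $\ell=\sqrt\delta/\Lambda$. Then

$$\|\bar\phi-\phi\|_{C^1}=O(\sqrt\delta),\qquad D^{1+r}\bar\phi=O(\sqrt\delta\,\ell^{-r})\quad(r=1,2).$$

In particular $\bar\phi\in\mathcal R_{4B}$. We claim that $C'=D\bar\phi\,\Sigma\,D\bar\phi^\top$ satisfies

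$$D^rC'_{ij}=O(\delta\ell^{-r})\qquad(i\ne j,\ r=0,1,2).\tag{5}$$

The entry $C_{ij}$ is a polynomial in $X=(D\phi,\Sigma)$. Fix $s_0$, and expand this polynomial at $X(s_0)$ as $\mathcal P_1+\mathcal P_2$, where $\mathcal P_1$ is affine and $\mathcal P_2$ vanishes to second order.

Within distance $\ell$ of $s_0$ we have $X-X(s_0)=O(\sqrt\delta)$, so $\mathcal P_1(X)=C_{ij}-\mathcal P_2(X)=O(\delta)$. Affine maps commute with convolution, so $D^r[\mathcal P_1(\bar X)]=O(\delta\ell^{-r})$ at $s_0$. The same bound holds for $\mathcal P_2(\bar X)$, because $D^r(\bar X-X(s_0))=O(\sqrt\delta\,\ell^{-r})$ there. Finally, $\|\bar\Sigma-\Sigma\|_{C^2}=O(\ell^2)=O(\delta)$, which proves (5).

**Step 3: One correction.** Apply (2) to $\bar\phi$, with a fixed multiple of $\delta$ in place of $\delta$. By (5), the arguments $h$ and $E$ have $r$-th derivatives $O(\ell^{-r})$. Therefore

$$D_s^rD_\theta^{r'}W=O(\sqrt\delta\,\ell^{-r})\qquad(r+r'\le2).$$

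Lemma 4.2 applies with $\lambda$ of order $1/(\delta\ell)=\Lambda\delta^{-3/2}$. The perturbation has second derivatives $O(\sqrt\delta\,\lambda)$. We obtain a smooth representation $\phi'$ with

$$\rho(\phi')\le K\delta^{3/2},\qquad\|\phi'-\phi\|_{C^1}\le K\sqrt\delta,\qquad\|D^2\phi'\|_\infty\le K\Lambda/\delta.\tag{6}$$

**Step 4: Iteration.** Given $p>2$, choose $\kappa\in(1+1/p,\,3/2)$. Choose $\delta_*$ so small that, for all $\delta\le\delta_*$, Step 3 applies and

$$K\delta^{3/2}\le\delta^\kappa,\qquad K\delta^{-p-1}\le\delta^{-\kappa p},\qquad K\sum_{q\ge0}\delta^{\kappa^q/2}\le\min\Big(\frac\eta2,\frac1{2B}\Big).$$

Step 1 gives a smooth $\phi_0\in\mathcal R_B$ within $\eta/2$ of the identity, with $\rho(\phi_0)\le\delta_*^\kappa$. Let $M=1+\|D^2\phi_0\|_\infty$. Take any $\epsilon_0\in[\delta_*^\kappa,\delta_*]$ and put $\epsilon_q=\epsilon_0^{\kappa^q}$. By induction, (6) yields $\phi_q\in\mathcal R_{2B}$ within $\eta$ of the identity, with

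$$\rho(\phi_q)\le\epsilon_q,\qquad\|D^2\phi_q\|_\infty\le M\epsilon_q^{-p}.$$

Every $\epsilon\le\delta_*$ equals $\epsilon_q$ for some $\epsilon_0$ and $q$, and $\phi_0$ serves for larger $\epsilon$. This proves part 2.

Interpolating between the last two bounds in (6) gives

$$\|\phi_{q+1}-\phi_q\|_{C^{1,\alpha}}\le K'\epsilon_q^{(1-\alpha)/2-(p+1)\alpha},$$

with $K'$ independent of $q$. This is summable when $\alpha<1/(2p+3)$. The limit lies in $\mathcal R_{2B}$ and has $\rho=0$. Taking $p$ close to $2$ proves part 1. ∎

### A.4 Proof of Theorem 4.4

We quantify the obstruction of DeTurck and Yang. Let $\mathrm{Rm}$ be the curvature tensor of the metric $g=\Sigma^{-1}$, and fix $s_0$.

Among algebraic curvature tensors, those whose components with four distinct indices all vanish form a subspace of codimension $2\binom n4$. For $n\ge6$ this exceeds $\dim O(n)=\binom n2$, so the union of its rotations is closed and has measure zero. Changing the second derivatives of $g$ at $s_0$ adds an arbitrary curvature tensor. Hence, for an open dense set of $\Sigma$, every orthonormal frame at $s_0$ has $\mathrm{Rm}_{ijkl}\ne0$ for some distinct $i,j,k,l$. By compactness, the largest such component is bounded away from zero.

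Let $\Lambda=1+\|D^2\phi\|_\infty$. We may assume that $\rho(\phi)$ is small. Take any small $\delta>\rho(\phi)$ and use the coordinates $\bar\phi$ from Step 2 above, which is valid for any $B$. In these coordinates $g=(C')^{-1}$, so (5) gives

$$\partial g=O(\Lambda),\qquad g_{ij},\,g^{ij}=O(\delta),\qquad\partial g_{ij}=O(\sqrt\delta\Lambda)\qquad(i\ne j).$$

Write $[jk,p]=\frac12(\partial_jg_{kp}+\partial_kg_{jp}-\partial_pg_{jk})$. Up to the sign convention,

$$\mathrm{Rm}_{ijkl}=\tfrac12(\partial_{jk}g_{il}+\partial_{il}g_{jk}-\partial_{ik}g_{jl}-\partial_{jl}g_{ik})+\sum_{p,q}g^{pq}\big([jk,p][il,q]-[jl,p][ik,q]\big).$$

For $j\ne k$, we have $[jk,p]=O(\sqrt\delta\Lambda)$ unless $p\in\{j,k\}$. When $i,j,k,l$ are distinct, each product therefore contains such a small factor or has $p\ne q$. The sum is $O(\sqrt\delta\Lambda^2)$.

The normalized coordinate frame is within $O(\delta)$ of an orthonormal one. So some such component has magnitude at least a constant $c_1>0$ at $\bar\phi(s_0)$. It is $O(\Lambda)$-Lipschitz, so it keeps its sign and half its size on a ball of radius comparable to $1/\Lambda$.

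Average it against a smooth bump on that ball and integrate the second derivatives by parts. This gives $c_1/2\le K(\delta+\sqrt\delta)\Lambda^2$. Now let $\delta\downarrow\rho(\phi)$. ∎

### A.5 Proof of Lemma 4.5

Work in the coordinates $z=\phi(s)$, where $\mathcal L=\frac12C:D^2+d\cdot\nabla$ for a smooth vector field $d$. For an integer $\lambda$, put $\epsilon=\lambda^{-1/2}$ and

$$\Phi(z)=z+\epsilon^3U(z,\lambda z),\qquad Y(x)=x+\epsilon^3Y_1(x,\lambda x)+\epsilon^4Y_2(x,\lambda x).$$

Here $U,Y_1,Y_2$ are smooth, and are trigonometric polynomials in their second argument $\theta$. Both $\Phi$ and $Y$ tend to the identity in $C^1$. Set $\phi_\lambda=\Phi\circ\phi$.

Let $\partial$ denote differentiation in $\theta$, and put $\Delta_C=\sum C_{ij}\partial_i\partial_j$ and $\Delta_0=\sum C_{ii}\partial_i^2$. At $x=\Phi(z)$ we have $\lambda x=\lambda z+\epsilon U$. Evaluating the right-hand sides at $(z,\lambda z)$, we find

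$$\begin{aligned}
\mathcal L\Phi&=d+(2\epsilon)^{-1}\Delta_CU+O(\epsilon),\\
(D\Phi\,C\,D\Phi^\top)_{ii}&=C_{ii}+2\epsilon\textstyle\sum_jC_{ij}\partial_jU_i+O(\epsilon^2),\\
DY(x)&=I+\epsilon\,\partial Y_1+O(\epsilon^2),\\
\partial_{x_i}^2Y(x)&=\epsilon^{-1}\partial_i^2Y_1+(U\cdot\partial)\partial_i^2Y_1+\partial_i^2Y_2+O(\epsilon).
\end{aligned}$$

Substituting into (1) gives

$$2\hat{\mathcal L}_{\phi_\lambda}(Y\circ\phi_\lambda)=2d+\epsilon^{-1}(\Delta_CU+\Delta_0Y_1)+Z+\Delta_0Y_2+O(\epsilon),\tag{7}$$

where

$$Z=(\Delta_CU\cdot\partial)Y_1+(U\cdot\partial)\Delta_0Y_1+2\sum_{i,j}C_{ij}(\partial_jU_i)\,\partial_i^2Y_1.$$

For $\sigma=\pm1$, let $m_\sigma=e_1+\sigma e_2$ and $\nu_\sigma=m_\sigma^\top Cm_\sigma/(C_{11}+C_{22})>0$. Take

$$U_\sigma=P_\sigma(z)\cos(m_\sigma\cdot\theta)+Q_\sigma(z)\sin(m_\sigma\cdot\theta),\qquad U=\sum_\sigma U_\sigma,\qquad Y_1=-\sum_\sigma\nu_\sigma U_\sigma.$$

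The term of order $\epsilon^{-1}$ in (7) then vanishes.

Let $\langle\cdot\rangle$ denote the average over $\theta$. Products of the two different waves have average zero. For one wave, drop the subscript and let a prime denote the derivative in its phase. Its contribution to $Z$ is

$$\nu\,(m^\top Cm+C_{11}+C_{22})(m\cdot U)U'+2\nu\sum_{i=1,2}(Cm)_iU_i'\,U.$$

Since $\langle U_i'U\rangle=-\langle U_iU'\rangle$, the average of this expression is

$$\nu\langle(\omega\cdot U)U'\rangle=\frac\nu2\big[(\omega\cdot P)Q-(\omega\cdot Q)P\big],\qquad \omega_\sigma=2(C_{22}e_1+\sigma C_{11}e_2).$$

Choose $P_\sigma=2e_1/(\nu_\sigma C_{22})$ and $Q_\sigma\perp\omega_\sigma$. Then $\langle Z\rangle=2(Q_++Q_-)$. The space $\omega_\sigma^\perp$ is spanned by $C_{11}e_1-\sigma C_{22}e_2$ and $e_3,\dots,e_n$. Hence $v=Q_++Q_-$ can be any smooth vector field.

Solve $\Delta_0Y_2=\langle Z\rangle-Z$ one Fourier mode at a time. By (7), $\hat{\mathcal L}_{\phi_\lambda}(Y\circ\phi_\lambda)\to d+v$ uniformly.

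Finally, let $\psi=\phi^{-1}$ and $y_\lambda=\psi\circ Y\circ\phi_\lambda$. Then $y_\lambda\to\mathrm{id}$ in $C^1$, and the chain rule gives

$$\hat{\mathcal L}_{\phi_\lambda}y_\lambda\to D\psi\,(d+v)+\tfrac12\sum_iC_{ii}\,\partial_{z_i}^2\psi.$$

Since $D\psi$ is invertible, we can choose $v$ so that this limit equals $\beta\circ\psi$. ∎

### A.6 Proof of Theorem 4.6

We use two standard facts on $\mathbb T^n$, for a fixed $p>n$ (Gilbarg and Trudinger, 2001, Theorems 9.11 and 9.6).

- **(a)** $\|f\|_{W^{2,p}}\le K(\|\Sigma:D^2f\|_p+\|f\|_p)$.
- **(b)** Let $v$ and $e$ be bounded and measurable, with $\inf e>0$. If $f\in W^{2,p}$ satisfies $\mathcal Lf+v\cdot\nabla f-ef\ge0$, then $f\le0$.

Step 1 of A.3 and Lemma 4.5 give smooth $\phi_k\in\mathcal R_{2B}$ and $y_k$ such that $\rho(\phi_k)\to0$, $\phi_k\to\mathrm{id}$ in $C^0$, $y_k\to\mathrm{id}$ in $C^1$, and $\hat{\mathcal L}_{\phi_k}y_k\to\beta$ uniformly. In the original coordinates, the noise covariance of $\hat{\mathcal L}_{\phi_k}$ is $(D\phi_k)^{-1}\operatorname{diag}(C)(D\phi_k)^{-\top}$, which tends to $\Sigma$ uniformly.

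Take arbitrary policies $\pi_k$ and rewards $|R_k|\le1$. Let $f_k=(b_k,e_k,r_k)$ be $(b,\gamma,R_k)/c$ evaluated along $\pi_k$. These functions are uniformly bounded, and $e_k$ is uniformly positive. The value $V_k=V_\beta^{\pi_k}$ solves

$$\tfrac12\Sigma:D^2V_k+(\beta+b_k)\cdot\nabla V_k-e_kV_k+r_k=0.\tag{8}$$

Put $\tilde V_k=\hat V^{\pi_k}_{\phi_k}\circ y_k^{-1}$ and $\tilde f_k=f_k\circ y_k^{-1}$. By the chain rule,

$$\tfrac12(\Sigma+o(1)):D^2\tilde V_k+(\beta+\tilde b_k+o(1))\cdot\nabla\tilde V_k-\tilde e_k\tilde V_k+\tilde r_k=0,\tag{9}$$

where the $o(1)$ terms are uniform.

Both values are bounded by $1/\gamma$. Apply (a), absorbing the small second-order term and, by interpolation, the first-order terms. Both sequences are then bounded in $W^{2,p}$. Any subsequence has a further subsequence along which they converge weakly in $W^{2,p}$ and strongly in $C^1$, and along which $f_k$ converges weak-* in $L^\infty$.

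The sequence $\tilde f_k$ has the same weak-* limit as $f_k$, because for continuous $\varphi$,

$$\int\tilde f_k\,\varphi=\int f_k\,(\varphi\circ y_k)\det Dy_k=\int f_k\,\varphi+o(1).$$

The limits of $V_k$ and $\tilde V_k$ therefore solve the same linear equation, and they coincide by (b). Since $y_k\to\mathrm{id}$, it follows that $\|\hat V_{\phi_k}^{\pi_k}-V_k\|_\infty\to0$. The policies and rewards were arbitrary, so the convergence is uniform over both. ∎

### A.7 Proof of Theorem 4.8

The $T_a$ are self-adjoint for the inner product $\langle\xi,\xi'\rangle=\xi^\top\Sigma_{a_0}\xi'$. Under the constancy assumption, the joint eigenspaces $F_1,\dots,F_r$ are smooth near $s_0$, because they are the separated eigenspaces of a generic linear combination of the $T_a$.

**Necessity.** Let $\phi^k$ be coordinates whose correlations tend to zero, and let $u_i^k$ be $\nabla\phi_i^k$ normalized in this inner product. For $i\ne j$, we have $\langle u_i^k,T_au_j^k\rangle\to0$ locally uniformly for every $a$, including $a_0$. Any limit frame at a point is an orthonormal basis that diagonalizes all the $T_a$. Hence they commute.

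Now assume constancy and work on a small closed ball. By compactness, the frames $(u_i^k)$ are uniformly $o(1)$-close to orthonormal frames of joint eigenvectors. By connectedness, the eigenspace that $u_i^k(s)$ is close to does not depend on $s$. Exactly $\dim F_j$ coordinates are assigned to $F_j$ in this way. Their common level sets have tangent spaces converging uniformly to the annihilator of $F_j$.

Near any interior point, choose linear coordinates $(x,x')$ in which this annihilator is the graph of a smooth matrix $A(x,x')$. The level sets through the point have bounded slope. They therefore contain graphs $x'=f_k(x)$ over a fixed ball, with $Df_k=A(x,f_k)+o(1)$.

By Arzelà–Ascoli, a subsequence converges to a solution of $Df=A(x,f)$, which is smooth. The annihilator thus has an integral manifold through every point. By the Frobenius theorem, $F_j$ is integrable.

**Sufficiency.** Use as coordinates the functions whose gradients span the $F_j$. Then

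$$\Sigma_a(s)=\bigoplus_jc_j(s,a)\,\Sigma^{(j)}(s)$$

for positive scalars $c_j$ and positive definite blocks $\Sigma^{(j)}$. Extend these from a small ball to the torus.

Run Algorithm 1 for $\Sigma_{a_0}$, applying Lemma 4.1 separately within each block and leaving blocks of size one unchanged. The expansion (4) still has off-diagonal error $O_n(\delta^{3/2})$, provided the correlations between blocks are at most $\delta^{3/2}$. Under that proviso, Lemma 4.2 holds with adjusted constants.

Let $\iota(\phi)$ be the supremum norm of the part of $D\phi$ outside the diagonal blocks. The matrix $N$ is now block diagonal, so (3) gives $\iota(\phi^\lambda)\le K\iota(\phi)+O(1/\lambda)$, with $K$ depending only on $\Sigma_{a_0}$. Initially $\iota=0$, and the number of corrections is fixed in advance. Choosing the successive $\lambda$ large keeps $\iota$ below any prescribed $\iota_0$ throughout. For small $\iota_0$, the proviso therefore holds at every correction.

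In the output, under every action, correlations between blocks are $O(\iota_0)$ and correlations within a block are at most $\epsilon+O(\iota_0)$. The ball does not depend on $\epsilon$, so the dependence is removable. ∎

## Appendix B: Details for Section 6.1

The maps $\phi_\lambda$ are those of A.5 with $\phi=\mathrm{id}$ and the single wave $P_+=(2,0)$, $Q_+=(1,-1)$. Thus A.6 applies with $\beta=(1,-1)$.

For $F=\sin s_1$, we have $L^aF-\frac12F+R=-a/2$. Hence $V^*=F$, and action $0$ is optimal everywhere.

Suppose that $V^{\pi_\lambda}\to F$ uniformly along a subsequence, and let $\bar\pi$ be a weak-* limit of these policies. Passing to the limit in their true Bellman equations, as in A.6, gives $\bar\pi=0$. Passing to the limit in (9) then shows that their lagged values tend to the value of the constant action $0$ under the additional drift $\beta$. That value is

$$G=\tfrac12(\sin s_1+\cos s_1).$$

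Each $\pi_\lambda$ is optimal for its lagged model, so $G\ge V_\beta^\pi$ for every $\pi$. However, the advantage of action $1$ relative to $G$ is

$$\partial_1G-\cos s_1-\tfrac12=-\tfrac12(\sin s_1+\cos s_1+1),$$

which is positive near $s_1=5\pi/4$. Let $\pi'$ choose action $1$ exactly where this advantage is positive. By (b), $V_\beta^{\pi'}\ge G$. The two functions are not equal, because $G$ does not solve the Bellman equation of $\pi'$. This contradicts $G\ge V_\beta^{\pi'}$. ∎
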